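# Sharp Limits of the Mean-Field Approximation for a Model of Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mele and Zhu approximate the normalizing constant of an exponential random graph model (ERGM) with covariates by a mean-field problem. Their error bound vanishes when the two-star and triangle parameters grow more slowly than about $n^{1/20}$. We ask how strong these externalities can be, and give a necessary and sufficient condition for the error to vanish uniformly over covariates. The answer depends on signs. A taste for triangles is tolerated up to order $n$, an aversion to triangles up to order $\sqrt n$, and an aversion to two-stars up to order $n^2$. When all adjacent links are strong complements, there is no limit. Outside this last regime we determine the worst-case error up to logarithmic terms.

*Keywords: Networks, Variational Inference, Mean-Field Approximations, Strategic Complementarities, Entropy*

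## 1. Introduction

This paper determines which link externalities are compatible with the mean-field approximation of Mele and Zhu (2023). Their ERGM is the stationary law of a network formation game (Mele, 2017). It has a matrix $\alpha$ of direct payoffs, a two-star parameter $\beta$ and a triangle parameter $\gamma$.

The externalities are divided by the number of nodes $n$. A common friend who is worth a fixed amount of utility therefore corresponds to $\gamma$ of order $n$, and it matters whether the approximation survives when the parameters grow. Mele and Zhu prove that it does when $\alpha$, $\beta$ and $\gamma$ grow like powers of $n$ below $1/5$, $1/20$ and $1/20$. They also remark, without proof, that it fails when $|\beta|$ and $|\gamma|$ are of order $n$.

Their proof rests on Chatterjee and Dembo (2016), whose bounds were improved by Eldan (2018) and Augeri (2019). Applied to this model, Augeri's Theorem 2.6 bounds the scaled error by $C(|\beta|+|\gamma|)/\sqrt n$, uniformly in $\alpha$. This is the best earlier bound that we know. It parallels the Frobenius norm condition for Ising models (Basak and Mukherjee, 2017; Jain, Koehler and Risteski, 2019), and it ignores the signs of the interactions. Growing parameters are also studied by Yin and Zhu (2017) and Cook and Dembo (2024), in sparse models without covariates.

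Our main contribution is an exact criterion that covers every sequence $(\beta_n,\gamma_n)$. Negative interactions turn out to be much more harmful than positive ones. For $\beta=0$, the approximation is valid for all covariates if and only if $-\sqrt n\ll\gamma\ll n$. If $\gamma$ is large and $-\gamma\le\beta\le-1$, the condition is $\gamma|\beta|\ll n$. A moderate aversion to popular friends thus destroys the approximation at values of $\gamma$ that would be harmless alone.

The main new step is a self-bounding argument. At a near-maximizer of the mean-field problem, few pairs of links can be both uncertain and complementary, and the error is controlled by these same pairs.

Several other ingredients have precedents. Conditioning on random coordinates comes from correlation rounding (Raghavendra and Tan, 2012; Jain, Koehler and Risteski, 2019); see also Kozma and Samotij (2023). The entropy difference that we estimate is the dual total correlation, as in Austin (2020). Spectral coverings were used by Cook and Dembo (2020), and permanents were used for prescribed margins by Barvinok (2010). Our counterexamples imitate the high-temperature spin glass (Aizenman, Lebowitz and Ruelle, 1987).

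Section 2 sets up the model, Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2. Network formation model and variational methods

### 2.1. Exponential random graph models

Let $n\ge3$. Let $\mathcal M_n$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[0,1]$, and let $\mathcal G_n\subset\mathcal M_n$ be the binary ones. For a real symmetric matrix $\alpha$, the potential is

$$Q(\mu)=\sum_{i,j}\alpha_{ij}\mu_{ij}+\frac{\beta}{2n}|\mu\mathbf 1|^2+\frac{2\gamma}{3n}\operatorname{tr}\mu^3 .$$

The ERGM is $\pi(g)=e^{Q(g)}/Z$ on $\mathcal G_n$, and $\psi_n=n^{-2}\log Z$.

The presence of link $ij$ changes the conditional log-odds of link $ik$ by $J(g_{jk})/n$, where

$$J(x)=\beta+4\gamma x .$$

Write $x^\pm=\max\{\pm x,0\}$ and set

$$J_{\min}=\min\{\beta,\beta+4\gamma\},\qquad a=J_{\min}^+,\qquad b=J_{\min}^- .$$

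Thus $a$ is the guaranteed complementarity between adjacent links, and $b$ is their largest possible substitutability.

### 2.2. Variational approximations

Let $H$ denote entropy, with $H(x)$ the entropy of a Bernoulli$(x)$ variable. Index links by $e=\{i,j\}$ and put $v_e=\mu_e(1-\mu_e)$. The approximation of Mele and Zhu, with zero diagonal as in their proofs, is

$$\psi_n^{MF}=n^{-2}\max_{\mathcal M_n}F,\qquad F(\mu)=Q(\mu)+\sum_eH(\mu_e).$$

Let $q_\mu$ be the law with independent links and mean $\mu$. Then

$$\tilde Q(\mu):=\mathbb E_{q_\mu}Q=Q(\mu)+\frac\beta n\sum_ev_e. \tag{2.1}$$

Put $\tilde F=\tilde Q+\sum_eH(\mu_e)$ and $\tilde\psi_n=n^{-2}\max\tilde F$. Since $\log Z-\tilde F(\mu)=KL(q_\mu|\pi)\ge0$, we have

$$\psi_n^{MF}-\frac{\beta^-}{8n}\le\tilde\psi_n\le\psi_n. \tag{2.2}$$

In particular, $\psi_n^{MF}$ need not be a lower bound when $\beta<0$. Our object is the worst-case error

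$$\mathcal E_n(\beta,\gamma)=\sup_\alpha|\psi_n-\psi_n^{MF}| .$$

It is also the worst-case distance between the true and the mean-field log-likelihoods, scaled by $n^{-2}$.

## 3. Theoretical results

### 3.1. The range of validity

Define

$$\kappa=\frac{(1+|\gamma|)\,(1+\min\{|\gamma|,b\})}{n},\qquad \phi(x)=x\log(1+1/x).$$

**THEOREM 3.1.** *For any sequence $(\beta_n,\gamma_n)$, we have $\mathcal E_n(\beta_n,\gamma_n)\to0$ if and only if*

$$\min\Big\{\kappa_n+\frac{\beta_n^-}{n^2},\ \frac1{1+a_n}\Big\}\to0 .$$

When $a$ is bounded, we also obtain nearly matching bounds for every network size.

**THEOREM 3.2.** *Let $a\le A$. There are constants $c,C>0$, depending only on $A$, such that*

$$\mathcal E_n\ge c\min\Big\{1,\ \kappa+\frac{\beta^-}{n^2}\Big\}-C\frac{\log n}{n},$$

*and, if $\kappa\le1$,*

$$\mathcal E_n\le C\Big(\phi(\kappa)+\frac{\beta^-}{n^2}\Big).$$

Approximating the distribution itself is more demanding, but only in the direction of negative $\beta$.

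**COROLLARY 3.1.** *We have $\sup_\alpha\min_\mu n^{-2}KL(q_\mu|\pi)\to0$ if and only if $\min\{\kappa_n+\beta_n^-/n,\ 1/(1+a_n)\}\to0$.*

### 3.2. Bounds for given covariates

The upper bounds come from three propositions. Each holds for every $\alpha$, with a universal constant $C$. The first one exploits signs.

**PROPOSITION 3.1.** *Let $\Lambda=1+\max\{|\beta|,|\beta+4\gamma|\}$, and let $\bar H=\sum_eH(g_e)$ for $g\sim\pi$. Then*

$$\psi_n-\psi_n^{MF}\le C\,\phi\Big(\frac{\Lambda(1+b)}n\Big)\frac{\bar H}{n^2}.$$

If the expected link density is $p$, then $\bar H\le n^2p\log(e/p)$. This bound therefore shrinks with the density.

The second proposition shows that two-stars cost almost nothing by themselves.

**PROPOSITION 3.2.** *For all $\beta$ and $\gamma$,*

$$-\frac{8\beta^-}{n^2}-C\frac{(1+|\gamma|)\log n}{n}\le\psi_n-\psi_n^{MF}\le C\,\phi\Big(\frac{(1+|\gamma|)^2}{n}\Big).$$

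The third says that strong complementarities leave little randomness to approximate.

**PROPOSITION 3.3.** *If $a>0$, then*

$$0\le\psi_n-\psi_n^{MF}\le\frac{H(\pi)}{n^2}\le C\Big(a^{-1/3}+\frac{\log n}n\Big).$$

## 4. Examples

Table 4.1 specializes Theorem 3.1.

**Table 4.1.** Conditions for the approximation to be valid for all covariates.

| Externalities | $\mathcal E_n\to0$ if and only if |
|---|---|
| $\gamma=0$, $\beta\le0$ | $-\beta=o(n^2)$ |
| $\gamma=0$, $\beta\ge0$ | always |
| $\beta=0$, $\gamma\ge0$ | $\gamma=o(n)$ |
| $\beta=0$, $\gamma\le0$ | $-\gamma=o(\sqrt n)$ |
| $-\gamma\le\beta\le-1$ | $-\beta\gamma=o(n)$ |
| $\beta\to+\infty$, $\gamma\ge0$ | always |

The remark of Mele and Zhu about parameters of order $n$ is thus correct in the worst case when $a_n$ is bounded. It fails for $\beta=\gamma=n$. With negative externalities, the breakdown can occur as early as $\sqrt n$.

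Comparing the third and last rows shows that the error is not monotone in the strength of the externalities. When $\gamma=n$, the approximation fails for every fixed $\beta$, but any $\beta_n\to+\infty$ restores it.

## 5. Conclusions and Future work

We have found the exact range of externalities in which the mean-field approximation is valid for all covariates. The results concern the global maximum of the mean-field problem. They do not address the convergence of algorithms or the consistency of estimators.

Two questions remain. First, we have not closed the logarithmic gaps in Theorem 3.2. Second, our counterexamples use large direct payoffs and up to $n$ node types. With a fixed number of types the sufficient conditions still apply, but the range of validity may be larger.

## References

Aizenman, M., J. Lebowitz and D. Ruelle (1987), Some rigorous results on the Sherrington–Kirkpatrick spin glass model, *Comm. Math. Phys.* 112.

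Augeri, F. (2019), A transportation approach to the mean-field approximation, arXiv:1903.08021.

Austin, T. (2020), Multi-variate correlation and mixtures of product measures, *Kybernetika* 56.

Barvinok, A. (2010), On the number of matrices and a random matrix with prescribed row and column sums and 0–1 entries, *Adv. Math.* 224.

Basak, A. and S. Mukherjee (2017), Universality of the mean-field for the Potts model, *Probab. Theory Related Fields* 168.

Chatterjee, S. and A. Dembo (2016), Nonlinear large deviations, *Adv. Math.* 299.

Cook, N. and A. Dembo (2020), Large deviations of subgraph counts for sparse Erdős–Rényi graphs, *Adv. Math.* 373.

Cook, N. and A. Dembo (2024), Typical structure of sparse exponential random graph models, *Ann. Appl. Probab.* 34.

Egorychev, G. (1981), The solution of van der Waerden's problem for permanents, *Adv. Math.* 42.

Eldan, R. (2018), Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, *Geom. Funct. Anal.* 28.

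Falikman, D. (1981), Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix, *Mat. Zametki* 29.

Jain, V., F. Koehler and A. Risteski (2019), Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective, *STOC*.

Kozma, G. and W. Samotij (2023), Lower tails via relative entropy, *Ann. Probab.* 51.

Marcus, A., D. Spielman and N. Srivastava (2015), Interlacing families I: bipartite Ramanujan graphs of all degrees, *Ann. of Math.* 182.

Marton, K. (1996), A measure concentration inequality for contracting Markov chains, *Geom. Funct. Anal.* 6.

Mele, A. (2017), A structural model of dense network formation, *Econometrica* 85.

Mele, A. and L. Zhu (2023), Approximate variational estimation for a model of network formation, *Rev. Econ. Stat.* 105; arXiv:1702.00308.

Raghavendra, P. and N. Tan (2012), Approximating CSPs with global cardinality constraints using SDP hierarchies, *SODA*.

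Samson, P.-M. (2000), Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes, *Ann. Probab.* 28.

Yin, M. and L. Zhu (2017), Asymptotics for sparse exponential random graph models, *Braz. J. Probab. Stat.* 31.

## APPENDIX

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $I$ for mutual information. The function $\phi$ is increasing. It satisfies $\phi(x)\ge(\log2)\min\{x,1\}$ and $\phi(Cx)\le C\phi(x)$ for $C\ge1$.

For $g\sim\pi$ we have $\log Z=\mathbb EQ(g)+H(g)$. Since $F=\tilde F=Q$ on $\mathcal G_n$,

$$\log Z-\max F\le H(g)\le\bar H\le n^2. \tag{A.1}$$

### A.1. Proof of Proposition 3.1

Put $\eta=\Lambda/n$ and $\rho=\eta(1+b)$. By (A.1), we may assume that $\eta$ is below a small universal constant.

For a triple of nodes $t$, label its links $1,2,3$, and let $\sum^\circ$ denote the sum over the three cyclic permutations of the labels. Up to a linear function, $\tilde Q(\mu)$ equals $n^{-1}\sum_tP(\mu_t)$, where

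$$P(x)=\beta(x_1x_2+x_1x_3+x_2x_3)+4\gamma x_1x_2x_3 .$$

Let $K(x)=(1-x)|J(0)|+x|J(1)|$, so that $|J|\le K\le J+2b$ on $[0,1]$. Define

$$W(\mu)=\frac1n\sum_t\sum\nolimits^\circ K(\mu_3)v_1v_2 .$$

**Step 1: the self-bound.** We claim that every $\mu\in\mathcal M_n$ satisfies

$$W(\mu)\le(1+b)\sum_ev_e+\log Z-\tilde F(\mu). \tag{A.2}$$

The matrices $\mu\pm v$ lie in $\mathcal M_n$, and the Bernoulli divergences satisfy $KL(\mu_e\pm v_e|\mu_e)\le v_e$. Hence

$$2\log Z-2\tilde F(\mu)\ge\tilde F(\mu+v)+\tilde F(\mu-v)-2\tilde F(\mu)\ge\frac2n\sum_t\sum\nolimits^\circ J(\mu_3)v_1v_2-2\sum_ev_e .$$

Now use $K\le J+2b$ and $\sum_t\sum^\circ v_1v_2\le\frac n4\sum_ev_e$ to get (A.2).

If $\mu$ is any conditional expectation of $g$, then $H(x)\ge2x(1-x)$ gives $\mathbb E\sum_ev_e\le\bar H/2$.

**Step 2: conditioning on nodes.** For a set of nodes $S$, let $g_S$ be the links with an endpoint in $S$. For $0\le k\le n-2$, put

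$$D_k=\sum_e\mathbb E\,I(g_e;g_{-e}\mid g_S),$$

where, in the term $e$, $S$ is a uniform $k$-set disjoint from $e$. The sequence $D_k$ is nonincreasing, and $D_0\le\bar H$.

Fix $k\le n/3$, and now let $S$ be a uniform $k$-subset of all nodes. Condition on $S$ and $g_S$, and write $\mathbb E'$ for the conditional expectation. Let $\mu=\mathbb E'g$ and $X=g-\mu$. Define

$$G_t=\sum\nolimits^\circ|J(\mu_3)\,\mathbb E'X_1X_2|+|4\gamma\,\mathbb E'X_1X_2X_3|,\qquad G=\frac1n\sum_tG_t .$$

Expanding $P$ and its derivatives around $\mu$ gives

$$\mathbb E'\tilde Q(g)-\tilde Q(\mu)\le G,\qquad\sum_{e\cap S=\emptyset}\operatorname{Cov}'(g_e,\partial_e\tilde Q(g))\le3G. \tag{A.3}$$

For $e$ disjoint from $S$, let $P_0,P_1$ be the conditional laws of $g_{-e}$ given $g_e=0,1$. Their log-likelihood ratio is $\partial_e\tilde Q$ plus a constant. By convexity of the divergence, the mutual information between $g_e$ and $g_{-e}$ is at most

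$$v_e\,[KL(P_1|P_0)+KL(P_0|P_1)]=\operatorname{Cov}'(g_e,\partial_e\tilde Q).$$

Since $\mathbb P(e\cap S=\emptyset)\ge1/3$, we obtain

$$D_k\le9\,\mathbb EG. \tag{A.4}$$

Let $T_t$ be the divergence of the conditional law of the three links of $t$ from the product of its marginals. It vanishes if $t$ meets $S$. Otherwise, for $t=\{i,j,l\}$ and under the conditional law,

$$T_t=I(g_{ij};g_{il},g_{jl})+I(g_{il};g_{jl})\le I(g_{ij};g_{\{l\}})+I(g_{il};g_{\{j\}}).$$

By the chain rule, $D_k-D_{k+1}$ is the sum over $e$ of the average of $I(g_e;g_{\{l\}}\mid g_S)$, for $S$ disjoint from $e$ and $l\notin S\cup e$. Hence

$$\mathbb E\sum_tT_t\le n(D_k-D_{k+1}). \tag{A.5}$$

**Step 3: a recursion.** Choose signs so that $G_t=\mathbb E'Y$, where

$$Y=\sum\nolimits^\circ\pm J(\mu_3)X_1X_2\pm4\gamma X_1X_2X_3 .$$

Then $|Y|\le5\Lambda$. Under the product of the marginals, $Y$ is centered, and its variance is at most

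$$\sum\nolimits^\circ\big(J(\mu_3)^2+16\gamma^2v_3\big)v_1v_2\le\Lambda\sum\nolimits^\circ K(\mu_3)v_1v_2 .$$

For $0<s\le1/(5\Lambda)$, the Gibbs variational inequality and the bound $e^y\le1+y+y^2$ on $[-1,1]$ give

$$sG_t\le T_t+s^2\Lambda\sum\nolimits^\circ K(\mu_3)v_1v_2 .$$

Taking $s=1/(\epsilon n)$, we find that for every $\epsilon\ge5\eta$,

$$G\le\epsilon\sum_tT_t+\frac\eta\epsilon W(\mu).$$

By (A.3), $\log Z-\mathbb E\tilde F(\mu)\le\bar H+\mathbb EG$. So (A.2) gives $\mathbb EW(\mu)\le2(1+b)\bar H+\mathbb EG$. Since $\eta/\epsilon\le1/5$, the last term can be absorbed. With (A.4) and (A.5), this yields

$$D_k\le12\epsilon n(D_k-D_{k+1})+24\rho\bar H/\epsilon .$$

Suppose $D_{k+1}>0$. The choice $\epsilon=48\rho\bar H/D_k$ is admissible because $D_k\le\bar H$. It gives

$$\frac1{D_{k+1}}-\frac1{D_k}\ge\frac{D_k-D_{k+1}}{D_k^2}\ge\frac1{1152\,\rho n\bar H}.$$

Thus $D_k\le C\rho n\bar H/k$ for $1\le k\le n/3$. By monotonicity the same holds for all $k\ge1$, with a larger $C$.

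Order the nodes at random, and reveal the links in the order of their earlier endpoints. Before $e$ is revealed we know $g_S$, where $S$ consists of the nodes preceding both endpoints of $e$. Each value of $|S|$ has probability at most $2/n$, and $S$ is uniform given its size. The chain rule gives

$$H(g)-\sum_eH(g_e\mid g_{-e})\le\frac2n\sum_{k=0}^{n-2}\min\{1,C\rho n/k\}\,\bar H\le C\phi(\rho)\bar H, \tag{A.6}$$

where we used $\rho\ge1/n$.

**Step 4: the potential.** From now on let $\mu_e=\mathbb E[g_e\mid g_{-e}]$. Write $\nabla_e\varphi$ for the value of $\varphi$ at $g_e=1$ minus its value at $g_e=0$. Then

$$\mathbb E[(g_e-\mu_e)\varphi]=\mathbb E[v_e\nabla_e\varphi].$$

Flipping a link $f$ changes the log-odds of $\mu_e$ by at most $\eta$. So $|\nabla_f\mu_e|\le C\eta v_e$, and $v_e$ and $K(\mu_e)$ change by bounded factors.

By multilinearity,

$$P(g_t)-P(\mu_t)=(g_1-\mu_1)\partial_1P(g_2,g_3)+(g_2-\mu_2)\partial_2P(\mu_1,g_3)+(g_3-\mu_3)\partial_3P(\mu_1,\mu_2).$$

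The first term has mean zero. The second has mean

$$\mathbb E[v_2J(g_3)\nabla_2\mu_1]\le C\eta\,\mathbb E[|J(g_3)|v_1v_2]\le C'\eta\,\mathbb E[K(\mu_3)v_1v_2].$$

The last step holds because $\mathbb E[|J(g_3)|\mid g_{-3}]=K(\mu_3)$, and $v_1v_2$ depends on $g_3$ only through a bounded factor. The third term has mean at most $C\eta\,\mathbb E[v_3(K(\mu_2)v_1+K(\mu_1)v_2)]$.

Since $\mathbb E\mu=\mathbb Eg$, it follows that $\mathbb E[\tilde Q(g)-\tilde Q(\mu)]\le C\eta\,\mathbb EW(\mu)$. Put $\Delta=\log Z-\mathbb E\tilde F(\mu)\ge0$. By (A.6) and (A.2),

$$\Delta\le C\phi(\rho)\bar H+C\eta\big((1+b)\bar H+\Delta\big).$$

If $\rho>1$, the proposition follows from (A.1). Otherwise, since $\eta$ is small, $\Delta\le C\phi(\rho)\bar H$. Finally, (2.1) gives $\log Z-\max F\le\Delta+\eta\bar H$. ∎

### A.2. Proof of Proposition 3.2

For $X=g-\mu$, put $R=3\operatorname{tr}(\mu X^2)+\operatorname{tr}X^3$. Then

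$$Q(g)-Q(\mu)=\sum_e\partial_eQ(\mu)X_e+\frac\beta{2n}|X\mathbf 1|^2+\frac{2\gamma}{3n}R. \tag{A.7}$$

**LEMMA A.1.** *Let $g\sim\nu$ and $\mathcal D=KL(\nu|q_\mu)<\infty$. Then*

$$|\mathbb ER|\le C\sqrt{\mathcal D}\,\big(n^3+\mathbb E\|\mu X\|_F^2+\mathbb E\|X^2\|_F^2\big)^{1/2}.$$

*If a matrix $M=M(g)$ satisfies $\|M\|_F\le2n$ and $\|M\|\le\lambda$, then $\mathbb E\|MX\|_F^2\le C(n^3+\lambda^2\mathcal D)$.*

*Proof.* We use Marton's inequality for product measures (Marton, 1996; Samson, 2000, Theorem 1). It gives a coupling of $g\sim\nu$ and $g'\sim q_\mu$ with

$$\mathbb E\sum_e\mathbb P(g_e\ne g'_e\mid g)^2\le2\mathcal D,$$

and a coupling with the same bound when we condition on $g'$ instead.

Let $X'=g'-\mu$. It has independent, centered, bounded entries above the diagonal, so the standard norm bound gives $\mathbb E\|X'\|^2\le Cn$. The first coupling gives $\mathbb E\|X-\mathbb E[X'|g]\|_F^2\le4\mathcal D$. The second claim now follows from

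$$\|MX\|_F\le\|M\|_F\,\|\mathbb E[X'|g]\|+\|M\|\,\|X-\mathbb E[X'|g]\|_F .$$

For a convex differentiable function $\Phi$, the tangent inequality and the two couplings give

$$|\mathbb E\Phi(X)-\mathbb E\Phi(X')|\le2\sqrt{\mathcal D}\,\big(\mathbb E\|\nabla\Phi(X)\|_F^2+\mathbb E\|\nabla\Phi(X')\|_F^2\big)^{1/2}.$$

Split the matrices $\mu$ and $X$ into their positive and negative spectral parts. Then $R$ is a signed combination of the convex functions $\operatorname{tr}(\mu_\pm X^2)$ and $\operatorname{tr}(X_\pm^3)$. Their gradients have norms at most $2\|\mu X\|_F$ and $3\|X^2\|_F$, and at $X'$ these are at most $3n\|X'\|$. Finally, $R$ has mean zero under $q_\mu$, because $\mu$ has zero diagonal. ∎

**Upper bound.** Let $r$ be the smallest power of two above $C_1(1+|\gamma|)^2$, where $C_1$ is a large constant. By (A.1), we may assume $r\le n$.

Let $L(g)$ be the spectral truncation of $g$ to the $r-1$ eigenvalues of largest modulus. The $k$-th largest modulus is at most $n/\sqrt k$, so $\|g-L(g)\|\le n/\sqrt r$.

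We partition $\mathcal G_n$ into at most $\exp(Cnr\log(en/r))$ classes. Within each class, the degree sequence is constant and $\|L(g)-L(g')\|\le\sqrt n$.

To construct the partition, write $L=\sum_{j<\log_2r}L_j$, where $L_j$ contains the eigenvalues numbered $2^j,\dots,2^{j+1}-1$. It has rank at most $2^j$ and norm at most $n2^{-j/2}$. For $\epsilon\le1$, the matrices of rank at most $k$ and norm at most one can be covered by $(9/\epsilon)^{2nk}$ sets of diameter $\epsilon$. This follows from the volume bound, applied to both factors of a product of two $n\times k$ contractions.

Locate $L_j$ to within $\sqrt n\,2^j/r$, which corresponds to $\epsilon_j=(r/n)^{1/2}(2^j/r)^{3/2}$. These errors add up to less than $\sqrt n$, and

$$\sum_j2n2^j\log(9/\epsilon_j)\le Cnr\log(en/r).$$

The degree sequence adds at most $n\log n\le nr\log(en/r)$ to the logarithm of the number of classes.

Let $\mathcal C$ be the most probable class, let $\nu=\pi(\cdot\mid\mathcal C)$, and let $\mu$ be the mean of $\nu$. Then $X\mathbf 1=0$ on $\mathcal C$, and $\mathcal D=\sum_eH(\mu_e)-H(\nu)$. By (A.7),

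$$\log Z=F(\mu)+\frac{2\gamma}{3n}\mathbb E_\nu R-\mathcal D-\log\pi(\mathcal C). \tag{A.8}$$

Fix $L_0=L(g_0)$ with $g_0\in\mathcal C$. For $g\in\mathcal C$ and $L=L(g)$ we have $L(g-L)=0$, so

$$L_0(g-L_0)=L_0(L-L_0)+(L_0-L)(g-L).$$

Therefore $\|L_0(g-L_0)\|_F\le2n^{3/2}$. Also $\|g-L_0\|\le2n/\sqrt r$. By convexity, both bounds hold with $\mu$ in place of $g$. It follows that $\|L_0X\|_F\le4n^{3/2}$ and $\|X\|\le4n/\sqrt r$ on $\mathcal C$.

Write $\mu X=L_0X+(\mu-L_0)X$, and apply Lemma A.1 with $M=X$ and $M=\mu-L_0$. For $C_1$ large, this gives

$$\frac{2|\gamma|}{3n}|\mathbb E_\nu R|\le C|\gamma|\Big(\sqrt{n\mathcal D}+\frac{\mathcal D}{\sqrt r}\Big)\le\mathcal D+C'\gamma^2n .$$

Substituting in (A.8) proves the upper bound.

**LEMMA A.2.** *For every $\mu\in\mathcal M_n$, the event $\mathcal A=\{\max_i|(X\mathbf 1)_i|\le4\}$ satisfies $q_\mu(\mathcal A)\ge(e\sqrt n)^{-2n}$.*

*Proof.* Take $2n$ bins, labeled $i^+$ and $i^-$. Each pair $i<j$ throws a ball into $i^+$ if $g_{ij}=1$, and into $j^-$ otherwise. The degree of $i$ is the count of $i^+$, plus $i-1$, minus the count of $i^-$. It suffices to keep every count within 2 of its mean.

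Let $s_k$ be the mean count of bin $k$, and let $r_k=\lceil s_k\rceil\le n$. Intervals of lengths $r_k-s_k$, placed end to end, fill $[0,\ell]$ for some integer $\ell$. Add $\ell$ independent balls, the $j$-th choosing its bin by a uniform point of $[j-1,j]$. Each bin receives at most two of them, and its mean count becomes $r_k$.

There are now $N=\sum_kr_k$ balls. Form the matrix of probabilities of balls against bins, divide column $k$ by $r_k$, and repeat that column $r_k$ times. Empty bins are omitted. The result is doubly stochastic, so its permanent is at least $N!/N^N\ge e^{-N}$ (Egorychev, 1981; Falikman, 1981).

This permanent equals $\prod_k(r_k!/r_k^{r_k})$ times the probability that all counts equal $r_k$. That probability is therefore at least

$$\prod_k\frac{r_k^{r_k}e^{-r_k}}{r_k!}\ge(e\sqrt n)^{-2n}.$$

On this event, the original counts lie in $[s_k-2,s_k+1]$. ∎

**Lower bound.** Let $\mu$ maximize $F$. Its off-diagonal entries lie in $(0,1)$, and $\partial_eQ(\mu)=\log(\mu_e/(1-\mu_e))$. By (A.7),

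$$Z=e^{F(\mu)}\,\mathbb E_{q_\mu}\exp\Big(\frac\beta{2n}|X\mathbf 1|^2+\frac{2\gamma}{3n}R\Big).$$

Take $\nu=q_\mu(\cdot\mid\mathcal A)$, so that $\mathcal D=-\log q_\mu(\mathcal A)\le Cn\log n$. Lemma A.1 with $\lambda=n$ gives $|\mathbb E_\nu R|\le Cn^2\log n$. Restricting to $\mathcal A$ and applying Jensen's inequality,

$$\log Z\ge F(\mu)-\mathcal D-8\beta^--C|\gamma|n\log n .\qquad∎$$

### A.3. Proof of Proposition 3.3

Here $\beta\ge a>0$, so $F\le\tilde F\le\log Z$. By (A.1), it remains to bound $H(g)$.

Let $g,g'$ be independent with law $\pi$. Let $N_i$ count the ordered pairs $(j,k)$ with $(g_{ij},g_{ik})=(1,0)$ and $(g'_{ij},g'_{ik})=(0,1)$. Mixed second differences of $Q$ are at least $a/n$ for adjacent links, and zero for disjoint links. Hence

$$\frac an\sum_iN_i\le Q(g\vee g')+Q(g\wedge g')-Q(g)-Q(g').$$

Since $Q\le\log Z$ on $\mathcal G_n$, we get $\sum_i\mathbb EN_i\le2nH(g)/a$.

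Order the entries of row $i$ by decreasing mean. Let $Y_i$ count the pairs of entries in which a zero precedes a one. For $j$ preceding $k$, the pattern $(1,0)$ is at least as likely as the pattern $(0,1)$. By Cauchy–Schwarz, $\mathbb EN_i\ge4(\mathbb EY_i)^2/n^2$. Thus

$$\sum_i(\mathbb EY_i)^2\le n^3H(g)/a .$$

For each one in the row, record the number of zeros before it. These numbers form an integer partition of $Y_i$, and this partition and the degree determine the row. An integer $y$ has at most $e^{\pi\sqrt{2y/3}}\le e^{3\sqrt y}$ partitions. So row $i$ has entropy at most $3\log n+3\sqrt{\mathbb EY_i}$.

Summing over rows and using Hölder's inequality, $x=H(g)/n^2$ satisfies

$$x\le\frac{3\log n}n+3\Big(\frac xa\Big)^{1/4}.$$

This implies $x\le6(\log n)/n+6^{4/3}a^{-1/3}$. ∎

### A.4. Proof of Theorem 3.2

Constants may now depend on $A$.

**Upper bound.** Suppose first that $b<|\gamma|$. Then $\Lambda\le C(1+|\gamma|)$, so Proposition 3.1 gives $\psi_n-\psi_n^{MF}\le C\phi(\kappa)$. By (2.2), $\psi_n^{MF}-\psi_n\le b/n\le\kappa$.

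If $b\ge|\gamma|$, then $\kappa=s^2/n$ with $s=1+|\gamma|\le\sqrt n$. Apply Proposition 3.2 together with $s\log n\le Cs^2\log(1+n/s^2)$.

**Lower bound.** We may assume that $n$ is large. We may also *freeze* any links at prescribed values, by sending their payoffs to $\pm\infty$. After subtracting a common constant, $\log Z$, $\max F$ and $\max\tilde F$ converge to their restricted versions, by compactness.

First freeze at zero every link outside a matching of size $\lfloor n/2\rfloor$, and set $\alpha_e=-\beta/(2n)$ on the matching. Then $Q=-(\beta/n)\sum_ev_e$. Evaluating $F$ at $\mu_e=1/2$ gives $\mathcal E_n\ge\beta^-/(12n^2)$.

It remains to prove

$$\mathcal E_n\ge c\min\{1,\kappa\}-C\frac{\log n}n. \tag{A.9}$$

If $|\gamma|<1$, then $\kappa\le4/n$ and (A.9) is trivial. Assume $|\gamma|\ge1$, and put $\tau=|\gamma|/n$.

**Step 1: reduction to one row.** Let $m\le n/4$ be even, and let $B$ be a binary $m\times m$ matrix. Take disjoint node sets $U$ and $V$ of size $2m$, and view $B$ as a bipartite graph between the two halves of $V$.

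Freeze every link except those between $U$ and $V$. Choose the frozen values so that $J(g_{jk})=J_{\min}+4|\gamma|$ on the edges of $B$, and $J(g_{jk})=J_{\min}$ on all other frozen pairs.

On the free links write $\mu=(1+z)/2$. Row $u\in U$ of $z$ is $(\xi_u,\zeta_u)\in[-1,1]^m\times[-1,1]^m$. Let $\Sigma(z)$ be the sum of the squares of all row sums and column sums of $z$. No triangle has three free links. Choosing $\alpha$ to cancel the linear terms, we have, up to a constant,

$$\tilde Q=\tau\sum_u\xi_u^\top B\zeta_u+\frac{J_{\min}}{8n}\Sigma(z)+\frac{J_{\min}}n\sum_ev_e. \tag{A.10}$$

By (2.1), $Q$ is given by the same expression, with the last coefficient replaced by $(J_{\min}-\beta)/n\le0$. Subtract the constant and $4m^2\log2$ from $\log Z$, $F$ and $\tilde F$.

Let $\iota(x)=\log2-H((1+x)/2)\ge x^2/2$. For a single row $y=(\xi,\zeta)$, define

$$f=\max_{y\in[-1,1]^{2m}}\Big\{\tau\xi^\top B\zeta-\frac b{8n}(\mathbf 1^\top y)^2+\frac{am}{2n}|y|^2-\sum_j\iota(y_j)\Big\},$$

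$$w=\log\mathbb E\big[e^{\tau\xi^\top B\zeta}\,1\{\mathbf 1^\top y=0\}\big],$$

where the expectation is over independent uniform signs. Since $\Sigma(z)\le4m\sum_ez_e^2$, we have $\max F\le2mf$.

To bound $Z$, draw the $2m$ rows independently from the tilted and conditioned law that defines $w$. This law is symmetric under $y\mapsto-y$. So the sum of the first $m$ rows, and minus the sum of the last $m$ rows, are independent and identically distributed. They take at most $(m+1)^{2m}$ values, and therefore coincide with probability at least $n^{-2m}$. On that event $\Sigma(z)=0$. Hence

$$\log Z\ge2m(w-\log n),\qquad\mathcal E_n\ge\frac{2m}{n^2}(w-f-\log n). \tag{A.11}$$

Put $\vartheta=1/(8(1+A))$.

**Step 2: the case $1\le|\gamma|\le\vartheta n/6$.** Let

$$d=\Big\lfloor\frac{\vartheta n}2\min\Big\{1,\frac{1+b}{|\gamma|},\frac n{\gamma^2}\Big\}\Big\rfloor .$$

Then $d\ge3$ and $c\min\{1,\kappa\}\le\tau^2d\le1/16$. Choose $m=2^kd\in(\vartheta n,2\vartheta n]$. Here $k\ge1$, so $m$ is even and $d\le m/2$.

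Marcus, Spielman and Srivastava (2015) construct bipartite Ramanujan graphs by repeated 2-lifts of $K_{d,d}$. For every $d\ge3$ and $m=2^kd$, this gives a binary matrix $B$ with all row and column sums equal to $d$, and

$$\Big\|B-\frac dm\mathbf 1\mathbf 1^\top\Big\|\le2\sqrt{d-1}.$$

For this $B$,

$$\tau\xi^\top B\zeta\le\frac{\tau d}{4m}(\mathbf 1^\top y)^2+\tau\sqrt d\,|y|^2\le\frac{1+b}{8n}(\mathbf 1^\top y)^2+\frac14|y|^2 .$$

Also $(\mathbf 1^\top y)^2/(8n)\le|y|^2/16$ and $am/(2n)\le1/8$. Since $\frac14+\frac1{16}+\frac18<\frac12$, we conclude that $f=0$.

To bound $w$, condition on $\mathbf 1^\top\xi=\mathbf 1^\top\zeta=0$, which has probability at least $n^{-2}$. A uniform balanced sign vector can be generated by pairing the coordinates at random and giving each pair opposite random signs. Apply this to $\zeta$ and average over the signs. Jensen's inequality gives

$$w\ge\frac m2\,\mathbb E\log\cosh(\tau h^\top\xi)-2\log n,$$

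where $h$ is the difference of two random distinct columns of $B$. We have $\mathbf 1^\top h=0$, $|h|^2\le2d$ and

$$\mathbb E|h|^2=\frac{2d(m-d)}{m-1}\ge d .$$

Given $h$ and the pairing for $\xi$, the variable $\tau h^\top\xi$ is a weighted sum of independent signs. Its variance satisfies $s^2\le2\tau^2|h|^2\le1/4$, and its fourth moment is at most $3s^4$. Averaging over the pairing gives $\mathbb E[s^2\mid h]=\tau^2|h|^2m/(m-1)$.

Since $\log\cosh x\ge x^2/2-x^4/12$, the expected $\log\cosh$ is at least $\mathbb Es^2/4\ge\tau^2d/4$. Thus $w\ge m\tau^2d/8-2\log n$, and (A.11) gives (A.9).

**Step 3: the case $|\gamma|>\vartheta n/6$.** Let $\delta=\tanh^2(\vartheta/6)/8$. Take an even $m\in(\delta\vartheta n,2\delta\vartheta n]$, and let $B$ be the identity.

The law proportional to $e^{\tau\xi\zeta}$ on two signs has zero means and correlation $\tanh\tau$. Its total variation distance from any product law is therefore at least $(\tanh\tau)/4$. By Pinsker's inequality,

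$$\tau xx'-\iota(x)-\iota(x')\le\log\cosh\tau-\delta\qquad\text{for all }x,x'\in[-1,1].$$

Hence $f\le m(\log\cosh\tau-\delta)+am^2/n\le m(\log\cosh\tau-\delta/2)$.

Under the tilted law, the $m$ pairs are independent and symmetric. Splitting them into two halves, as in Step 1, shows that $\mathbf 1^\top y=0$ with probability at least $1/(m+1)$. So $w\ge m\log\cosh\tau-\log n$, and (A.11) again gives (A.9). ∎

### A.5. Proof of Theorem 3.1 and Corollary 3.1

Suppose the condition of Theorem 3.1 holds. Every subsequence has a further subsequence along which either $a_n\to\infty$ or $a_n$ is bounded. In the first case, Proposition 3.3 gives $\mathcal E_n\to0$. In the second, $\kappa_n+\beta_n^-/n^2\to0$, and Theorem 3.2 gives $\mathcal E_n\to0$.

If the condition fails, then along some subsequence $a_n$ is bounded and $\kappa_n+\beta_n^-/n^2$ is bounded away from zero. By Theorem 3.2, so is $\mathcal E_n$. This proves Theorem 3.1.

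For the corollary, recall that $\min_\mu n^{-2}KL(q_\mu|\pi)=\psi_n-\tilde\psi_n$. Sufficiency follows from Theorem 3.1 and (2.2).

For necessity, pass to a subsequence with $a_n\le A$. By (A.10), $\max\tilde F\le2mf+An/8$, so (A.9) also holds for $\sup_\alpha(\psi_n-\tilde\psi_n)$. This forces $\kappa_n\to0$.

If $b>0$, use (A.10) with $B=0$ and an even $m\in(n/8,n/4]$. Then $w\ge-\log n$, so $\log Z\ge-n\log n$. On the other hand,

$$\tilde F\le-\sum_e\Big(\frac{z_e^2}2+\frac{b}{4n}(1-z_e^2)\Big)\le-m^2\min\{2,b/n\}.$$

This forces $b_n/n\to0$. Since $\beta^-\le b$, the corollary follows. ∎
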